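\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{\bf A Short Proof of Asymptotic Normality\\ for the Graph Encoder Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
In this paper we give a two-step proof of the central limit theorem of Shen, Wang and Priebe for the one-hot graph encoder embedding. One product identity shows that the coordinates of a vertex embedding are independent scaled binomials, and one Taylor expansion yields the normal limit. The argument covers the stochastic block model, its degree-corrected version, and the random dot product graph at once. It computes no higher moment of the graph and quotes no central limit theorem. The published statement is recovered in full except for its degree-corrected covariance, which is false as printed. We give a counterexample, prove the correct formula, and identify a weighted model in which the printed formula holds.
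\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{N}{etworks} often come with vertex labels, such as the party of a blog or the subject of an article. When there are $K$ classes, a vertex can be summarized by $K$ numbers: the fraction of each class to which it is adjacent. This summary is the one-hot graph encoder embedding of Shen, Wang and Priebe \cite{GEE}. Their main theorem asserts its asymptotic normality, with explicit mean and covariance, under three standard random graph models \cite{Holland,Karrer,Young}.

Several proofs are available. The original one treats the models in turn and verifies Lyapunov's condition for two of them, and the block model case is proved again in \cite{Refined}. The simplest general proof we know is due to Shen \cite[Theorem 1]{General}. It handles an arbitrary pairwise function by computing first, second and mixed moments, bounding third moments, and applying Lyapunov's theorem; its closing summary notes that each coordinate is conditionally an i.i.d.\ sum. In a separate literature, the degree of a vertex is known to be binomial given that vertex's latent variable. See Olhede and Wolfe \cite[proof of Proposition 2.2]{Olhede} for multiplicative models, and Rastelli, Friel and Raftery \cite[Theorem 1]{Rastelli} for general ones. The encoder embedding itself is described through binomial mixtures in \cite{Principal}, in a study of Bayes optimality.

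Here we apply that binomial observation class by class, and show that it replaces all of the moment calculations. The three covariances of \cite{GEE} become the single formula $\mu_k(1-\mu_k)$, where $\mu$ is the mean. This formula agrees with the published one in two models. In the degree-corrected model it does not, and Section~\ref{sec:dc} shows that the published clause cannot hold. The Appendix contains the proofs; the main theorem needs only Sections~\ref{pf:lemma} and~\ref{pf:thm}.

\section{Method}
\subsection*{Graph Encoder Embedding}

Let $\A$ be the adjacency matrix of an undirected graph without loops, whose $n$ vertices carry labels $Y_1,\ldots,Y_n\in\{1,\ldots,K\}$. Write $n_k$ for the size of class $k$ and $\vec n=[n_1,\ldots,n_K]$. Put $\W(j,k)=1/n_k$ if $Y_j=k$, and $\W(j,k)=0$ otherwise. The embedding of \cite{GEE} is $\Z=\A\W$, so its $i$th row $\Z_i$ satisfies
\begin{align}
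n_k\Z_i[k]=\sum_{j\neq i,\;Y_j=k}\A(i,j). \label{eq:count}
\end{align}
The sum has $m_k=n_k-I(Y_i=k)$ terms. An additional vertex $i$ whose label is withheld is embedded by the same formula with $m_k=n_k$, and everything below applies to it as well.

\section{Theorems}

We first recall the three models, then state the exact distribution of the embedding and its two asymptotic consequences. The number of classes $K$ and the model parameters do not change with $n$. The labels are either deterministic with every $n_k\to\infty$, or i.i.d.\ with every class having positive probability. In each model, the edges are independent Bernoulli variables once all labels and vertex parameters are given.

\subsection*{Stochastic Block Model (SBM)}
Vertices $i\neq j$ are joined with probability $\B(Y_i,Y_j)$, for a symmetric matrix $\B\in[0,1]^{K\times K}$.

\subsection*{Degree-Corrected Stochastic Block Model (DC-SBM)}
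The edge probability is $\theta_i\theta_j\B(Y_i,Y_j)$, assumed to be at most one. Given the labels, the degree parameters $\theta_j\in(0,M]$ are independent, and the law of $\theta_j$ depends at most on $Y_j$.

\subsection*{Random Dot Product Graph (RDPG)}
The edge probability is $X_i^TX_j$, assumed to lie in $[0,1]$. Given the labels, the latent positions $X_j\in\mathbb R^p$ are independent, and the law of $X_j$ depends at most on $Y_j$.

\subsection*{Exact Distribution}

As in \cite{GEE}, the results concern a given vertex $i$: we condition on its class $y$ and on its own parameter, $\theta_i$ or $X_i=x_i$. The parameters of the other vertices remain random. Let $P_j$ denote the edge probability between $i$ and $j$, and let $\mu_k=E(P_j\mid Y_j=k)$. With $\bar\theta_k^{(t)}=E(\theta_j^t\mid Y_j=k)$, the vector $\mu=[\mu_1,\ldots,\mu_K]$ is precisely the mean used in \cite{GEE}:
\begin{itemize}
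\item for SBM, $P_j=\B(y,Y_j)$ and $\mu_k=\B(y,k)$;
\item for DC-SBM, $P_j=\theta_i\theta_j\B(y,Y_j)$ and $\mu_k=\theta_i\B(y,k)\bar\theta_k^{(1)}$;
\item for RDPG, $P_j=X_j^Tx_i$ and $\mu_k=E(X_j^Tx_i\mid Y_j=k)$.
\end{itemize}

\begin{lemma}\label{lem}
In all three models, given the labels, the counts $n_1\Z_i[1],\ldots,n_K\Z_i[K]$ are independent, and
\begin{align*}
n_k\Z_i[k]\sim\operatorname{Binomial}(m_k,\mu_k).
\end{align*}
\end{lemma}

Thus the model enters the law of $\Z_i$ only through $\mu$, at every sample size.

\subsection*{Asymptotic Normality}

\begin{theorem}\label{thm}
Under SBM, DC-SBM, or RDPG, the embedding of the given vertex satisfies, as $n\to\infty$,
\begin{align*}
\Diag(\vec n)^{0.5}\cdot(\Z_i-\mu)\stackrel{d}{\to}\mathcal N(0,\Sigma),
\qquad
\Sigma=\Diag\big(\mu_1(1-\mu_1),\ldots,\mu_K(1-\mu_K)\big).
\end{align*}
\end{theorem}

Substituting the means relates this to \cite[Theorem 1]{GEE}:
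\begin{itemize}
\item For SBM, $\Sigma(k,k)=\B(y,k)(1-\B(y,k))$. This is the published $\Sigma_{\B_y}$.
\item For DC-SBM, $\Sigma(k,k)=\theta_i\B(y,k)\bar\theta_k^{(1)}\big(1-\theta_i\B(y,k)\bar\theta_k^{(1)}\big)$. This corrects the published value.
\item For RDPG, $\Sigma(k,k)=\mu_k-\mu_k^2$. This is the published $\Diag(\bar\lambda^{(1)}_{x_i}-\bar\lambda^{(2)}_{x_i})$, since $\bar\lambda_k^{(t)}(x_i)$ is defined there as the power $\mu_k^t$.
\end{itemize}

\subsection*{Asymptotic Convergence}

\begin{corollary}\label{cor}
In the same setting, $\|\Z_i-\mu\|_2\to0$ in probability.
\end{corollary}

\section{The Degree-Corrected Covariance}\label{sec:dc}

\subsection*{A Counterexample}
The DC-SBM covariance printed in \cite{GEE} is the diagonal matrix $\Sigma^*$ with
\begin{align*}
\Sigma^*(k,k)=\theta_i^2\,\bar\theta_k^{(2)}\,\B(y,k)(1-\B(y,k)).
\end{align*}
Let every $\theta_j$ and every entry of $\B$ equal $1/2$, so that $\mu_k=1/8$ and $\Sigma^*(k,k)=1/64$. The same random graph is an SBM with all block probabilities $1/8$, for which the SBM clause gives the same mean and variance $7/64$. The two published clauses therefore contradict each other, and Theorem~\ref{thm} shows that $7/64$ is the right value.

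\subsection*{Origin of the Difference}
The proof in \cite{GEE} replaces $\operatorname{Bernoulli}(\theta_i\theta_jb)$ by $\theta_i\theta_j\operatorname{Bernoulli}(b)$, where $b=\B(y,k)$. It also leaves out the fluctuation of the class average of the $\theta_j$. These account for the two terms in part (i) below. Part (ii) shows that $\Sigma^*$ becomes correct if the model and the centering are changed accordingly.

\begin{proposition}\label{prop}
(i) Under DC-SBM, put $b=\B(y,k)$ and $T=\theta_i\theta_j$ for a vertex $j\neq i$ of class $k$. Then
\begin{align*}
\Sigma(k,k)-\Sigma^*(k,k)=b\,E[T(1-T)]+b^2\Var(T).
\end{align*}
When $M\le1$, this is positive unless $b=0$ or $T=1$ almost surely.

(ii) Suppose instead that $\A(i,j)=\theta_i\theta_j\mathbf C(i,j)$, where $\mathbf C$ is an SBM adjacency matrix with block matrix $\B$, independent of the degree parameters given the labels. Define the random center $\hat\mu_k=\theta_i\B(y,k)\,n_k^{-1}\sum_{j\neq i,\,Y_j=k}\theta_j$. Then
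\begin{align*}
\Diag(\vec n)^{0.5}\cdot(\Z_i-\hat\mu)\stackrel{d}{\to}\mathcal N(0,\Sigma^*).
\end{align*}
\end{proposition}

The gap can be large. One simulation of \cite{GEE} uses $\theta_j\sim\operatorname{Beta}(1,4)$ and $\B(1,1)=0.9$, so $\bar\theta_1^{(1)}=1/5$ and $\bar\theta_1^{(2)}=1/15$. A class $1$ vertex with $\theta_i=0.2$ has $\Sigma(1,1)=0.034704$, whereas $\Sigma^*(1,1)=0.00024$.

\section{Comparison of Proofs}

Table~\ref{tab} lists what each argument uses. The saving comes from averaging out the parameters of the neighbors at the start. What remains of each edge is a Bernoulli variable, whose law is determined by its mean. Hence there is no variance to decompose and no third moment to bound, and independence of the coordinates comes from the same identity.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\centering
\begin{tabular}{l||c|c|c}
\hline
 & Original proof \cite{GEE} & General proof \cite{General} & This paper\\
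\hline
Separate arguments & three & one & one\\
Edge moments computed or bounded & first, second, third & first, second, mixed, third & first\\
Central limit theorems quoted & i.i.d.\ and Lyapunov & Lyapunov & none\\
Class sizes assumed in the proof & of order $n$ & of order $n$ & tending to infinity\\
Covariance & derived per model & a variance to be evaluated & $\mu_k(1-\mu_k)$\\
\hline
\end{tabular}
\caption{Ingredients of the three proofs. The theorem of \cite{General} also covers non-binary pairwise functions.}
\label{tab}
\end{table}

Our second step is the textbook characteristic function proof of the de Moivre--Laplace theorem, written out for $K$ coordinates. Some such step is unavoidable, because the SBM case with $K=1$ is the de Moivre--Laplace theorem. The same calculation absorbs the missing diagonal entry. It also covers $\mu_k\in\{0,1\}$, where the Lyapunov ratio is undefined.

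The variance in \cite{General}, if evaluated under DC-SBM, agrees with Theorem~\ref{thm}. We have not seen its conflict with \cite{GEE} pointed out.

\section{Conclusion}

In this paper we derived the asymptotic normality of the graph encoder embedding from its exact binomial distribution. One short argument serves all three random graph models. It confirms the three published means and two of the covariances, and corrects the third covariance.

\bigskip
\begin{center}
{\large\bf APPENDIX}
\end{center}

\section{Proofs}

Two standard facts are used throughout.
\begin{itemize}
\item L\'evy's continuity theorem \cite[Section 29]{Billingsley}: random vectors in $\mathbb R^K$ converge in distribution to a given law if their characteristic functions converge pointwise to its characteristic function.
\item It is enough to treat deterministic labels. For i.i.d.\ labels, every $n_k\to\infty$ almost surely. The conditional probabilities and characteristic functions below are bounded by one, and their limits do not depend on the labels of the other vertices. Bounded convergence then removes the conditioning on those labels.
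\end{itemize}

\subsection{Proof of Lemma~\ref{lem} and Corollary~\ref{cor}}\label{pf:lemma}
\begin{proof}
With vertex $i$ given, $P_j$ depends only on the parameter of vertex $j$, so the $P_j$ are independent. For every set $S$ of vertices other than $i$,
\begin{align*}
\Pr\big(\A(i,j)=1\text{ for all }j\in S\big)=E\prod_{j\in S}P_j=\prod_{j\in S}\mu_{Y_j}.
\end{align*}
This says that the edges at $i$ are mutually independent, with $\A(i,j)\sim\operatorname{Bernoulli}(\mu_{Y_j})$. The counts in \eqref{eq:count} add up disjoint groups of these edges, which proves the lemma. Since $m_k/n_k\to1$, the corollary is Bernoulli's law of large numbers in each coordinate.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}\label{pf:thm}
\begin{proof}
Write $\iota=\sqrt{-1}$ and fix $t\in\mathbb R^K$. By Lemma~\ref{lem}, the characteristic function of $\Diag(\vec n)^{0.5}\cdot(\Z_i-\mu)$ at $t$ is
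\begin{align*}
\prod_{k=1}^K e^{-\iota t_k\mu_k\sqrt{n_k}}\Big(1+\mu_k\big(e^{\iota t_k/\sqrt{n_k}}-1\big)\Big)^{m_k}.
\end{align*}
From $\log(1+u)=u-u^2/2+O(|u|^3)$ we get, as $s\to0$,
\begin{align*}
\log\big(1+\mu_k(e^{\iota s}-1)\big)=\iota\mu_ks-\tfrac12\mu_k(1-\mu_k)s^2+O(|s|^3).
\end{align*}
Taking $s=t_k/\sqrt{n_k}$, the $k$th factor of the product equals
\begin{align*}
\exp\Big\{\iota t_k\mu_k\frac{m_k-n_k}{\sqrt{n_k}}-\frac{m_k}{2n_k}\mu_k(1-\mu_k)t_k^2+O(n_k^{-1/2})\Big\}.
\end{align*}
Since $|m_k-n_k|\le1$ and $n_k\to\infty$, the product tends to $\exp(-t^T\Sigma t/2)$, the characteristic function of $\mathcal N(0,\Sigma)$.
\end{proof}

\subsection{On Weighted Graphs}

This subsection and the next are not needed for Theorem~\ref{thm}. Let $D_j$, $j\neq i$, be independent, bounded and centered. Suppose that within class $k$ they share a fixed law with variance $v_k$. Then
\begin{align}
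\Big[\,n_k^{-1/2}\sum_{j\neq i,\;Y_j=k}D_j\,\Big]_{k=1}^K\stackrel{d}{\to}\mathcal N\big(0,\Diag(v_1,\ldots,v_K)\big), \label{eq:weighted}
\end{align}
because the characteristic function of the left side is
\begin{align*}
\prod_{k=1}^K\Big(1-\frac{v_kt_k^2}{2n_k}+O(n_k^{-3/2})\Big)^{m_k}\to\exp\Big(-\frac12\sum_{k=1}^Kv_kt_k^2\Big).
\end{align*}

For example, multiply the edges in any of the three models by i.i.d.\ bounded weights $U_{ij}\sim U$, independent of everything else, and let $\Z^U$ be the resulting embedding. Take $D_j=U_{ij}\A(i,j)-E(U)\mu_{Y_j}$; these are independent by Section~\ref{pf:lemma}. The $k$th entry in \eqref{eq:weighted} differs from $\sqrt{n_k}(\Z^U_i[k]-E(U)\mu_k)$ by at most $|E(U)|/\sqrt{n_k}$. Hence Theorem~\ref{thm} holds for $\Z^U$ with mean $E(U)\mu$ and variances
\begin{align*}
v_k=E(U^2)\mu_k-(EU)^2\mu_k^2.
\end{align*}
These replace the covariance $\Var(U)\Sigma$ given in the appendix of \cite{GEE}, which would vanish for an unweighted graph.

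\subsection{Proof of Proposition~\ref{prop}}
\begin{proof}
(i) We have $\Sigma(k,k)=bE(T)-b^2(ET)^2$ and $\Sigma^*(k,k)=(b-b^2)E(T^2)$. Subtracting gives the identity. If $M\le1$, then $0<T\le1$, so both terms are nonnegative, and the first vanishes only if $b=0$ or $T=1$ almost surely.

(ii) Apply \eqref{eq:weighted} with $D_j=\theta_i\theta_j\big(\mathbf C(i,j)-\B(y,Y_j)\big)$. These variables are independent, bounded and centered, and in class $k$ they share a law with variance $\Sigma^*(k,k)$. The left side of \eqref{eq:weighted} is exactly $\Diag(\vec n)^{0.5}\cdot(\Z_i-\hat\mu)$.
\end{proof}

\end{document}
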